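# Noise Amplification in Basis Pursuit De-noising with Dynamic Filtering

Claude

*Autonomous unpublished manuscript*

***Abstract*—A causal filter for sparse signals should suppress noise both by averaging over time and by discarding inactive coefficients. We ask how many dimensions of white Gaussian noise actually pass through basis pursuit de-noising with dynamic filtering (BPDN-DF). We consider $K$-sparse signals in $\mathbb R^N$ with identity dynamics and bounded drift, measured repeatedly by one $M\times N$ nearly tight frame with unit columns and a small restricted isometry constant. The answer is $D=\sqrt{KN}+KN/M$, up to a factor $\log(eN/K)$ in the second term. Specifically, for every dynamics weight $\kappa\ge D/K$, the worst-case steady-state error with the best sparsity weight has order $\kappa\bar\nu+\sigma\sqrt{D/\kappa}$ up to that logarithm, where $\bar\nu$ bounds the drift and $\sigma$ is the noise level. At the usual compressive sampling rate, $D$ is therefore within a logarithm of $N$. Randomizing the column signs at each step removes the term $KN/M$.**

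***Index Terms*—sparse signals, dynamic filtering, steady-state error, lower bounds**

## I. Introduction

Many streaming signals are both predictable and sparse. A standard model for them is

$$a_n=f(a_{n-1})+\nu_n,\qquad y_n=\Phi a_n+\epsilon_n. \tag{1}$$

Here $a_n\in\mathbb R^N$ has at most $K$ non-zero entries, $f$ is a known dynamics function, and the innovations satisfy $\|\nu_n\|_2\le\bar\nu$. The orthonormal sparsity basis has been absorbed into the measurement matrix $\Phi\in\mathbb R^{M\times N}$. We take the errors $\epsilon_n$ to be independent $\mathcal N(0,\sigma^2I)$ vectors.

Each kind of structure reduces the effect of noise. Predictability lets an estimator combine about $\kappa$ frames, which divides the noise variance by $\kappa$ at the cost of a lag $\kappa\bar\nu$. Sparsity reduces the number of noisy dimensions from $N$ to about $K\log(N/K)$. BPDN-DF [1], [2] is meant to use both, and it does so while storing only its last estimate.

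Whether it obtains both reductions has not been determined. Charles and Rozell [1] observed that its steady-state error first falls and then rises as the weight on the dynamics grows, while their worst-case bound only rises. In this work we ask how deep such a dip can be, and how its depth depends on the undersampling.

For identity dynamics and a fixed, well-conditioned $\Phi$ with a small restricted isometry constant, we give upper and lower bounds that match up to a logarithm when the drift is slow. They change form at $M\approx\sqrt{KN}$, which can be far above the number of measurements needed for static recovery. Below this point the algorithm amplifies the noise variance by the undersampling ratio $N/M$, however its sparsity weight is chosen.

## II. Background

### A. Sparse approximation

Let $2K\le M\le N$, and write $\Lambda=N/M$, $L=\log(eN/K)$ and $G=\Phi^T\Phi$. Unmarked vector norms are Euclidean. We assume throughout that the columns $\phi_i$ of $\Phi$ form a nearly tight frame:

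$$\|\phi_i\|=1,\qquad \tfrac12\Lambda I\preceq\Phi\Phi^T\preceq2\Lambda I. \tag{2}$$

The restricted isometry property RIP$(2K,\delta)$ means that $|\|\Phi x\|^2-\|x\|^2|\le\delta\|x\|^2$ for all $2K$-sparse $x$. For fixed $\delta$, a Gaussian matrix with normalized columns has both properties with high probability once $M/(KL)$ and $N/M$ exceed suitable constants [3].

If $\delta\le1/4$, the RIP implies that every $x\in\mathbb R^N$ satisfies

$$\|x\|\le2\|\Phi x\|+2\sqrt{\delta/K}\,\|x\|_1. \tag{3}$$

To see this, split $x$ into blocks of $K$ entries in order of decreasing magnitude. The block norms sum to at most $\|x\|+\|x\|_1/\sqrt K$. Hence $\|x\|^2\le\|\Phi x\|^2+\delta(\|x\|+\|x\|_1/\sqrt K)^2$, which gives (3).

### B. Guarantees for dynamic filtering

The closest results are the bound in [1] and its improvement in [4]. Both treat the noise as an arbitrary bounded vector. For dynamics with Lipschitz constant one, the noise term in [4] does not depend on $\kappa$, so it shows no gain from averaging. The analysis of streaming soft thresholding in [5] is also deterministic.

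For random noise, Cutler, Drusvyatskiy and Harchaoui [6] bound the tracking error of proximal stochastic gradient methods. For $\Phi=I$ and slow drift, their bound has order $(N\sigma^2\bar\nu)^{1/3}$. It requires strong convexity, which fails for a fixed $\Phi$ with $M<N$.

Two known effects are related to our lower bound. First, stochastic proximal steps leave many small non-zero entries [7]. Similarly, a Laplace posterior cannot suppress the inactive coefficients without over-shrinking the active ones [8]. Our term $\sqrt{KN}$ comes from this conflict. Second, a factor $N/M$ appears in noise folding [9], where noise is added before the signal is measured. In (1) the noise is added afterwards, and the factor $N/M$ is produced by the algorithm.

### C. Basis pursuit de-noising with dynamic filtering

Given $\gamma,\kappa>0$ and $\widehat a_0=0$, BPDN-DF computes

$$\widehat a_n=\arg\min_a\ \|y_n-\Phi a\|^2+\gamma\|a\|_1+\kappa\|a-f(\widehat a_{n-1})\|^2. \tag{4}$$

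Unless stated otherwise, $f$ is the identity. We fix $\sigma,\bar\nu>0$, put $e_n=\widehat a_n-a_n$, and define the steady-state error

$$\mathcal E(\gamma,\kappa)=\sup\ \limsup_{n\to\infty}\big(\mathbb E\|e_n\|^2\big)^{1/2}.$$

The supremum is over deterministic $K$-sparse sequences obeying (1), with no bound on their amplitude. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## III. Steady-State Error of BPDN-DF

Our bounds are stated in terms of the two dimensions

$$D=\sqrt{KN}+\frac{KN}{M},\qquad D_+=\sqrt{KN}+\frac{KN}{M}\log\frac{eN}{K}.$$

**Theorem III.1.** *There is an absolute constant $\delta_0>0$ with the following property. If $\Phi$ satisfies (2) and RIP$(2K,\delta_0)$, and $f$ is the identity, then for every $\kappa\ge D/K$,*

$$c\left(\kappa\bar\nu+\sigma\sqrt{\frac D\kappa}\right)\le\inf_{\gamma>0}\mathcal E(\gamma,\kappa)\le C\left(\kappa\bar\nu+\sigma\sqrt{\frac{D_+}\kappa}\right).$$

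*The lower bound does not need the RIP. The upper bound also holds when $f$ is a signed permutation.*

For slow drift, smaller values of $\kappa$ do no better, and we obtain the depth of the dip.

**Corollary III.2.** *For $\Phi$ as in Theorem III.1 and identity dynamics, if $\bar\nu\le\sigma K^3N^{3/2}/D^4$, then*

$$c\,(D\sigma^2\bar\nu)^{1/3}\le\inf_{\gamma,\kappa>0}\mathcal E(\gamma,\kappa)\le C\,(D_+\sigma^2\bar\nu)^{1/3}.$$

These bounds agree up to constants when $M\ge L\sqrt{KN}$, and they always agree up to $CL^{1/3}$. The next result shows that the term $KN/M$ is a cost of reusing the measurement matrix.

**Proposition III.3.** *Let $\Phi$ satisfy (2) and let $f$ be the identity. At each step, multiply the columns of $\Phi$ in both (1) and (4) by new independent uniform signs, and include these signs in the expectation defining $\mathcal E$. Then for every $\kappa\ge N/M$,*

$$\inf_{\gamma>0}\mathcal E(\gamma,\kappa)\le C\left(\kappa\bar\nu+\sigma(KN)^{1/4}\kappa^{-1/2}\right).$$

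The following heuristic explains the term $KN/M$. When $\gamma$ is small, noise shakes every inactive coefficient with amplitude $s\approx\sigma/\sqrt{\kappa\Lambda}$. As with dither in a relay [10], this rounds off the corner of the $\ell_1$ norm, so a mean subgradient $p$ requires a mean offset of about $sp$. Balancing the shrinkage on the support requires $\|p\|\approx\sqrt{K\Lambda}$. The offset lies close to the row space, where $\Phi$ magnifies it by $\sqrt\Lambda$. To keep fitting the data, the active coefficients must then move by $s\Lambda\sqrt K\approx\sigma\sqrt{K\Lambda/\kappa}$. A value of $\gamma$ large enough to damp the shaking causes shrinkage of the same size.

The proof compares the filter with a copy driven by the noise alone. For the lower bound, we show that the coordinates of this copy spend little time near zero. For the upper bound, we show that they return to zero often enough to pull the two filters together.

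### A. Comparison with the response to noise

Set

$$\theta=\gamma/2,\qquad\tau=\sigma^2/\kappa,\qquad\lambda=\theta/\kappa,\qquad\rho=\sigma/\kappa,\qquad g_n=\Phi^T\epsilon_n.$$

Each coordinate $g_n[i]$ is $\mathcal N(0,\sigma^2)$ and independent of the past. The optimality condition for (4) is

$$\kappa(\widehat a_n-\widehat a_{n-1})+Ge_n+\theta\widehat z_n=g_n,\qquad\widehat z_n\in\partial\|\widehat a_n\|_1. \tag{5}$$

Let $\zeta_n$ be the output for the zero signal and the same noise. With $h_n=G\zeta_n$,

$$\kappa(\zeta_n-\zeta_{n-1})+h_n+\theta z_n^0=g_n,\qquad z_n^0\in\partial\|\zeta_n\|_1. \tag{6}$$

Let $z_n$ equal $\operatorname{sign}(e_n)$ on the support of $a_n$ and $\widehat z_n$ elsewhere, so that $z_n\in\partial\|e_n\|_1$. Define

$$d_n=e_n-\zeta_n,\qquad\omega_n=\theta(\widehat z_n-z_n)+\kappa\nu_n,\qquad k_n=Gd_n+\omega_n.$$

Then $\|\omega_n\|\le A:=2\theta\sqrt K+\kappa\bar\nu$, and subtracting (6) from (5) gives

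$$\kappa(d_n-d_{n-1})+\theta(z_n-z_n^0)=-k_n. \tag{7}$$

Taking the inner product with $d_n$ yields

$$\tfrac\kappa2\big(\|d_n\|^2-\|d_{n-1}\|^2\big)+Q_n\le A\|d_n\|, \tag{8}$$

where

$$Q_n=\|\Phi d_n\|^2+\tfrac\kappa2\|d_n-d_{n-1}\|^2+\theta\langle z_n-z_n^0,d_n\rangle.$$

All three terms of $Q_n$ are non-negative.

We also need the variables before thresholding. Let $\chi(x)$ be $x/\lambda$ clipped to $[-1,1]$, and let $\mathcal S(x)=x-\lambda\chi(x)$ be the soft threshold. Put

$$t_n=\zeta_{n-1}+(g_n-h_n)/\kappa,\qquad v_n=d_{n-1}-k_n/\kappa=d_n+\lambda(z_n-z_n^0).$$

Coordinatewise,

$$\zeta_n=\mathcal S(t_n),\quad z_n^0=\chi(t_n),\quad e_n=\mathcal S(t_n+v_n),\quad z_n=\chi(t_n+v_n).$$

Thus $P_n=\theta\langle z_n-z_n^0,v_n\rangle$ is a sum of non-negative terms. By (7),

$$\theta^2\|z_n-z_n^0\|^2\le2\kappa^2\|d_n-d_{n-1}\|^2+2\|k_n\|^2,$$

and (2) gives $\|k_n\|^2\le4\Lambda\|\Phi d_n\|^2+2A^2$. Therefore

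$$P_n+\|k_n\|^2/\Lambda\le12Q_n+6A^2\qquad\text{if }\kappa\ge\Lambda. \tag{9}$$

The first lemma combines Gaussian concentration with an energy argument of the kind used for adaptive filters in [11].

**Lemma III.4.** *For all $\gamma,\kappa>0$, all $n,i$ and all $x>0$:*

*(a) The variances of $\|d_n\|$ and $|d_n[i]|$ are at most $2\tau$.*

*(b) The vectors $\zeta_n,z_n^0,h_n$ have mean zero. Moreover, $\mathbb Eh_n[i]^2\le\Lambda\tau$ and $\mathbb P(|h_n[i]|>x)\le2e^{-x^2/(2\Lambda\tau)}$.*

*(c) $\mathbb P(|\zeta_n[i]|>x)\le Ce^{-c\theta x/\tau}$. In particular, $\mathbb E\|\zeta_n\|^2\le CN\tau^2/\theta^2$.*

*Proof.* Keep the signal fixed and change the noise by a sequence $\eta_m$. By monotonicity of the subdifferential, the change $\Delta_m$ in the estimates satisfies

$$\tfrac\kappa2\|\Delta_n\|^2+\sum_{m\le n}\|\Phi\Delta_m\|^2\le\sum_{m\le n}\langle\Phi\Delta_m,\eta_m\rangle.$$

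It follows that

$$\|\Delta_n\|^2\le\frac1{2\kappa}\sum_{m\le n}\|\eta_m\|^2,\qquad\sum_{m\le n}\|\eta_m-\Phi\Delta_m\|^2\le\sum_{m\le n}\|\eta_m\|^2. \tag{10}$$

An $\alpha$-Lipschitz function of an $\mathcal N(0,\sigma^2I)$ vector has variance at most $\alpha^2\sigma^2$, and deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2\alpha^2\sigma^2)}$ [12]. By (10), $d_n$ and $h_n[i]$ are Lipschitz in the noise with constants $\sqrt{2/\kappa}$ and $\sqrt{\Lambda/\kappa}$. The variables in (6) are odd functions of the noise. This proves (a) and (b).

For (c), define for $0\le l\le n$

$$Y_l=\sum_{m=n-l+1}^n\langle\phi_i,\epsilon_m-\Phi\zeta_m\rangle.$$

By the second part of (10), the centered increment $Y_l-Y_{l'}$ is $\sqrt{|l-l'|}$-Lipschitz. Dudley's tail inequality [13, Thm. 8.1.6], in the metric $\sigma\sqrt{|l-l'|}$, gives

$$\mathbb P\Big(\max_{l\le R}Y_l>y\Big)\le Ce^{-cy^2/(R\sigma^2)}.$$

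Suppose that $\zeta_n[i]>x$. Summing (6) from the last time this coordinate was non-positive gives $Y_l>\kappa x+l\theta$ for some $l$. For the least integer $j\ge0$ with $l\le2^j\kappa x/\theta$, we then have $Y_l>2^{j-1}\kappa x$. Hence

$$\mathbb P(\zeta_n[i]>x)\le C\sum_{j\ge0}e^{-c2^j\theta x/\tau}.$$

With symmetry, this proves (c) for $\theta x/\tau\ge1$. The remaining case follows by increasing $C$. ∎

Finally, let $q$ be the $\mathcal N(0,\rho^2)$ density. Since $q(x+y)+q(x-y)\ge2e^{-y^2/(2\rho^2)}q(x)$,

$$\int_{x-r}^{x+r}q(y)\,dy\ge r\,q(x)\qquad(0<r\le\rho). \tag{11}$$

### B. The lower bound

We begin by bounding the time that the noise response spends near any point. The argument is a discrete form of Tanaka's formula for local time.

**Lemma III.5.** *Suppose that $\kappa\ge\Lambda$ and $\theta\le\sigma$. For every $i$ and all large $n$, the average of the laws of $t_1[i],\dots,t_n[i]$ has density at most $1/s$, where*

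$$s=\frac{c_1\tau}{\theta+\sqrt{\Lambda\tau}}$$

*and $c_1\in(0,1]$ is an absolute constant.*

*Proof.* We omit the index $i$ on scalar quantities. Adding an $\mathcal N(0,\rho^2)$ variable to a number $y$ never decreases its expected absolute value, and increases it by at least $c\rho$ if $|y|\le2\rho$. By (6) and Lemma III.4(b),

$$\mathbb E|\zeta_m-x|-\mathbb E|\zeta_{m-1}-x|\ge c\rho\,\mathbb P(|\zeta_{m-1}-x|\le2\rho)-\frac{\theta+\sqrt{\Lambda\tau}}\kappa.$$

The left side telescopes to at most $\sup_m\mathbb E|\zeta_m|<\infty$. Thus for large $n$, uniformly in $x$,

$$\frac1n\sum_{m\le n}\mathbb P(|\zeta_m-x|\le2\rho)\le C\,\frac{\theta+\sqrt{\Lambda\tau}}\sigma. \tag{12}$$

Now change only the current noise vector, by $\eta$. The change $\Delta$ in the current estimate obeys $\kappa\|\Delta\|^2+\|\Phi\Delta\|^2\le\langle\Phi\Delta,\eta\rangle$. Since $\kappa\ge\Lambda$, (2) gives $\|\Phi\Delta\|\le\frac23\|\eta\|$.

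Condition on the past and on the part of $\epsilon_m$ orthogonal to $\phi_i$. Then $t_m$ is an increasing function of $g_m/\kappa\sim\mathcal N(0,\rho^2)$, with slope in $[\frac13,\frac53]$. By (11) with $r=\rho/2$, its conditional density at $x$ is at most $6/\rho$ times the conditional probability that $|t_m-x|\le\rho$.

Since $|t_m-\zeta_m|\le\lambda\le\rho$, the unconditional density is at most $(6/\rho)\mathbb P(|\zeta_m-x|\le2\rho)$. The lemma follows from (12) and $\sigma\rho=\tau$. ∎

Fix $\gamma,\kappa$ with $\mathcal E=\mathcal E(\gamma,\kappa)<\infty$. Choose $u$ with entries $\pm K^{-1/2}$ on a set $S$ of size $K$, and zero elsewhere, such that $\|\Phi u\|\le1$. This is possible because random signs give $\mathbb E\|\Phi u\|^2=1$. We use the signal $a_n=n\bar\nu u$. The zero signal is also admissible, so $\limsup\mathbb E\|d_n\|\le2\mathcal E$.

Let a bar denote the limit of $n^{-1}\sum_{m\le n}\mathbb E(\cdot)$ along a subsequence on which the finitely many bounded averages used below converge. From (8),

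$$\overline Q\le2A\mathcal E.$$

The signal grows while its error stays bounded in mean square. Hence $\widehat z_n=\operatorname{sign}(u)$ on $S$ with probability tending to one, and $\mathbb E\widehat a_n/n\to\bar\nu u$. Averaging (5) and using Lemma III.4(b) gives

$$G\overline d=-Bu-\theta p,\qquad B=\theta\sqrt K+\kappa\bar\nu, \tag{13}$$

where $p$ vanishes on $S$ and equals $\overline{z-z^0}$ elsewhere.

The inner product of (13) with $u$ shows that $B\le\|\Phi\overline d\|\le\overline Q^{1/2}$. Since $A\le2B$, we have $\overline Q\le4B\mathcal E$, and so

$$\theta\sqrt K+\kappa\bar\nu\le4\mathcal E\qquad\text{for all }\gamma,\kappa>0. \tag{14}$$

The norm of (13), together with (2), gives

$$B^2+\theta^2\|p\|^2=\|G\overline d\|^2\ge\tfrac12\Lambda B^2. \tag{15}$$

Now let $\kappa\ge D/K$, which implies $\kappa\ge\Lambda$. By (14), it remains to prove $\mathcal E\ge c\sqrt{\tau D}$. If $\theta>c_1\sigma/16$, this also follows from (14), because $\tau D\le K\sigma^2$.

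Otherwise Lemma III.5 applies. Since $\Lambda\tau\le\sigma^2$, we have $s\ge c_1\rho/2\ge8\lambda$. A variable with density at most $1/s$ has mean absolute value at least $s/4$. Using $|\zeta_n[i]|\ge|t_n[i]|-\lambda$ and $\|\zeta_n\|\ge\|\zeta_n\|_1/\sqrt N$, we obtain

$$\mathcal E\ge s\sqrt N/8. \tag{16}$$

We next bound the energy needed to sustain the mean subgradient $p$. For all real $t,v,x$,

$$v\,[\chi(t+v)-\chi(t)]\ge x\,[\chi(t+v)-\chi(t+x)].$$

For $x>0$, the right side is non-positive if $v<x$, and the inequality follows from monotonicity if $v\ge x$. The case $x<0$ is symmetric.

Apply this with $t=t_n[i]$ and $v=v_n[i]$ for $i\notin S$. Since $\int|\chi(t+x)-\chi(t)|\,dt=2|x|$, Lemma III.5 gives

$$\overline{v[i]\,(z[i]-z^0[i])}\ge x\,p[i]-2x^2/s.$$

This step needs no independence between $t_n$ and $v_n$. Taking $x=sp[i]/4$, summing over $i$, and using (9) and (14),

$$\tfrac18\theta s\|p\|^2\le\overline P\le12\overline Q+6A^2\le144B\mathcal E.$$

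If $\Lambda\ge4$, then (15) gives $\|p\|^2\ge\Lambda B^2/(4\theta^2)$, and therefore

$$\mathcal E\ge cs\Lambda B/\theta\ge cs\Lambda\sqrt K.$$

If $\Lambda<4$, the bound $\mathcal E\ge cs\Lambda\sqrt K$ already follows from (16). In both cases, combining it with (16) and (14) gives

$$\mathcal E\ge\frac{csD}{\sqrt K}\ge\frac{c\,\tau D}{\theta\sqrt K+\sqrt{K\Lambda\tau}}\ge\frac{c\,\tau D}{4\mathcal E+\sqrt{\tau D}}.$$

Thus $\mathcal E\ge c\sqrt{\tau D}$, which proves the lower bound in Theorem III.1. ∎

### C. The upper bound

Let $C_0\ge1$ be a large absolute constant, to be fixed below. Choose $\gamma=2\theta$ and a scale $b$ by

$$\theta=\max\left\{\frac{\kappa\bar\nu}{\sqrt K},\ \sqrt{\frac{C_0\tau D_+}K}\right\},\qquad b=\frac\theta\Lambda. \tag{17}$$

Then $A\le3\theta\sqrt K$. Since $\kappa\ge\Lambda$ and $\tau/\theta=\rho^2/\lambda$, we also have

$$\theta^2\ge C_0L\Lambda\tau,\qquad b\ge\lambda,\qquad b\ge C_0L\rho^2/\lambda,\qquad b^2\ge C_0L\rho^2. \tag{18}$$

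The last term of $Q_n$ vanishes whenever the two filters have the same subgradient, so (8) alone does not control $d_n$ in the null space of $\Phi$. We add a correction to the energy, in the spirit of the perturbed test function method [14].

For scalars $\zeta$ and $d$, let $J(\zeta,d)$ be the interval with endpoints $\zeta$ and $\zeta+\operatorname{sign}(d)\min(|d|,b)$. Define

$$w(x)=\min(|x|,2b),\qquad F(\zeta,d)=\frac{|d|}b\int_{J(\zeta,d)}w(x)\,dx,\qquad H(d)=\min(|d|,d^2/b).$$

Let $F_n=\sum_iF(\zeta_n[i],d_n[i])$ and $H_n=\sum_iH(d_n[i])$. Note that $0\le F_n\le2\|d_n\|^2$.

**Lemma III.6.** *If $C_0$ is large enough, there is an absolute constant $C_1$ such that*

$$\kappa\,\mathbb E(F_n-F_{n-1})+\tfrac\theta{16}\mathbb EH_n\le C_1(\mathbb EQ_n+A^2).$$

*Proof.* We work with one coordinate and omit its index. The constants $c,C$ in this proof do not depend on $C_0$. Put

$$d=d_{n-1},\qquad r=\min(|d|,b),\qquad J=J(\zeta_{n-1},d),\qquad R=r|k_n|+k_n^2/\kappa.$$

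*Step 1: changing the second argument of $F$.* On each side of zero, $F(\zeta,x)$ is non-decreasing in $|x|$, with slope at most $4\min(|x|,b)$. Also, $d_n$ lies between $0$ and $v_n=d-k_n/\kappa$. Hence

$$\kappa\,[F(\zeta_n,d_n)-F(\zeta_n,d)]\le4R. \tag{19}$$

*Step 2: changing the first argument.* Let $\Gamma(x)=\mathcal S(x+(g_n-h_n)/\kappa)$, and let $\ell$ be the length of $\{x\in J:\Gamma(x)=0\}$. The map $\Gamma$ has slope one off its zero set and sends $\zeta_{n-1}$ to $\zeta_n$. It therefore maps $J$ onto a subinterval of $J(\zeta_n,d)$ of length $r-\ell$. Since $w\le2b$,

$$F(\zeta_n,d)-F(\zeta_{n-1},d)\le\frac{|d|}b\int_J[w(\Gamma(x))-w(x)]\,dx+2|d|\ell. \tag{20}$$

We collect the rare events in

$$X=\theta\,\mathbf 1\{|\zeta_{n-1}+g_n/\kappa|>b\}+|h_n|\,\mathbf 1\{|h_n|>\theta/2\}.$$

For $x\in J$ write $y=x+g_n/\kappa$. We have $|\Gamma(x)|\le(|y|-\lambda/2)_++(|h_n|-\theta/2)_+/\kappa$, and $|y|>2b$ implies the first event in $X$. Thus

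$$w(\Gamma(x))\le w(y)-\tfrac\lambda2+\tfrac\lambda2\mathbf 1\{|y|\le\lambda/2\}+X/\kappa. \tag{21}$$

Condition on the past, which fixes $J$ and $d$. The function $|x|-w(x)$ is convex, so for fixed $x$,

$$\mathbb Ew(y)-w(x)\le\mathbb E|y|-|x|=2\mathbb E(g_n/\kappa-|x|)_+\le2\rho^2q(x).$$

By (11) with radius $\min(\lambda/2,\rho)$ and by (18), this is at most $Cb\,\mathbb P(|y|\le\lambda/2)$.

The set of $x\in J$ with $|y|\le\lambda/2$ has length at most $\ell$ when $|h_n|\le\theta/2$. Otherwise it has length at most $\lambda\le2X/\kappa$. Substituting (21) into (20), and using $|d|r/b=H(d)$ and $\lambda\le b$, we get

$$\kappa\,\mathbb E[F(\zeta_n,d)-F(\zeta_{n-1},d)]\le\mathbb E\big[-\tfrac\theta2H(d)+C\kappa|d|\ell+C|d|X\big]. \tag{22}$$

*Step 3: the collapsed length.* Let $J'$ have endpoints $\zeta_{n-1}$ and $\zeta_{n-1}+v_n$. It meets the zero set of $\Gamma$ in length $\lambda|z_n-z_n^0|$. There are two cases.

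- If $|d|\ge b+|k_n|/\kappa$, then $J\subseteq J'$ and $\ell\le\lambda|z_n-z_n^0|$.
- Otherwise, $\ell\le\lambda|z_n-z_n^0|+|k_n|/\kappa$ and $|v_n|\le r+2|k_n|/\kappa$.

In both cases, $|d|\le|v_n|+|k_n|/\kappa$ and $\ell\le r$ give

$$\kappa|d|\ell\le\theta(z_n-z_n^0)v_n+2R. \tag{23}$$

Since $\Lambda r^2\le\theta H(d)$ and $\kappa\ge\Lambda$, Young's inequality bounds the total contribution of $R$ from (19), (22) and (23) by $\frac\theta8H(d)+Ck_n^2/\Lambda$.

*Step 4: the rare events.* Lemma III.4(b), (c), the Gaussian tail of $g_n$, and (18) give

$$(\mathbb EX^2)^{1/2}\le C\theta e^{-cC_0L}.$$

By Lemma III.4(a), the Cauchy–Schwarz inequality and $|d|\le H(d)+b$,

$$\mathbb E(|d|X)\le\big(\mathbb EH(d)+b+\sqrt{2\tau}\big)(\mathbb EX^2)^{1/2}.$$

Both $b$ and $\sqrt\tau$ are at most $\theta$. We may therefore fix $C_0$ so that the last term of (22) contributes at most $\frac\theta8\mathbb EH(d)+\theta^2K/N$.

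Combining the four steps and summing over coordinates gives

$$\kappa\,\mathbb E(F_n-F_{n-1})+\tfrac\theta4\mathbb EH_{n-1}\le C\,\mathbb E\big(P_n+\|k_n\|^2/\Lambda\big)+K\theta^2.$$

Finally, $|d_n[i]|\le|d_{n-1}[i]|+|k_n[i]|/\kappa$ and $H(x+y)\le4H(x)+4H(y)$. Hence $\theta H_n\le4\theta H_{n-1}+4\|k_n\|^2/\Lambda$. The lemma now follows from (9) and $K\theta^2\le A^2$. ∎

Define the corrected energy $W_n=\frac\kappa2\mathbb E(\|d_n\|^2+F_n/C_1)$. Adding (8) to Lemma III.6 divided by $2C_1$ gives

$$W_n-W_{n-1}+\mathbb E\Big[\tfrac12\|\Phi d_n\|^2+\frac{\theta H_n}{32C_1}\Big]\le A\,\mathbb E\|d_n\|+\tfrac12A^2. \tag{24}$$

Split $d_n=d'+d''$, where $d'$ holds the entries of magnitude greater than $b$. Then $\|d'\|_1\le H_n$ and $\Lambda\|d''\|^2\le\theta H_n$. Applying (3) to $d'$ and (2) to $d''$,

$$\|d_n\|\le2\|\Phi d_n\|+4\sqrt{\theta H_n}+2\sqrt{\delta_0/K}\,H_n.$$

Recall that $A\le3\theta\sqrt K$. For a small enough absolute $\delta_0$, Young's inequality shows that $2A\|d_n\|$ is at most the bracket in (24) plus $CA^2$. Therefore

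$$W_n-W_{n-1}\le CA^2-A\,\mathbb E\|d_n\|.$$

By Lemma III.4(a), $W_n\le C\kappa[(\mathbb E\|d_n\|)^2+2\tau]$, and $\tau\le A^2$. Hence there is an absolute $C_2$ such that $W_n>C_2\kappa A^2$ implies $W_n\le W_{n-1}-A^2$. The sequence $W_n$ must then enter $[0,C_2\kappa A^2]$ and stay there. With Lemma III.4(c), this gives

$$\mathcal E(\gamma,\kappa)\le C\big(\theta\sqrt K+\sqrt N\,\tau/\theta\big)\le C\big(\kappa\bar\nu+\sqrt{\tau D_+}\big),$$

where the last step uses (17) and $D_+\ge\sqrt{KN}$.

Neither this argument nor Section III-A requires the same matrix at every step. If $f$ is a signed permutation $\Pi$, the substitution $a_n\mapsto\Pi^{-n}a_n$ gives identity dynamics with matrices $\Phi\Pi^n$. These satisfy (2) and the same RIP, which completes the proof of Theorem III.1. ∎

### D. Optimal tuning and randomized signs

*Proof of Corollary III.2.* Since $D\ge\sqrt{KN}$, the hypothesis implies $\bar\nu\le\sigma K^{3/2}/D$. Thus $\kappa=(D_+\sigma^2/\bar\nu^2)^{1/3}$ is at least $D/K$, and Theorem III.1 gives the upper bound. It also gives the lower bound for all $\kappa\ge D/K$.

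For $\kappa<D/K$, take norms in (6) and use (14):

$$\sigma\sqrt{2N/\pi}\le\mathbb E\|g_1\|\le(2\kappa+2\Lambda)\mathcal E+\theta\sqrt N\le6(D/K)\mathcal E.$$

Hence $\mathcal E\ge c\sigma K\sqrt N/D$, which is at least $c(D\sigma^2\bar\nu)^{1/3}$ by hypothesis. ∎

*Proof of Proposition III.3.* Let $\Phi_n$ be the matrix at step $n$. It is independent of $d_{n-1}$, and $\mathbb E\Phi_n^T\Phi_n=I$. Since $\kappa\ge\Lambda$,

$$\mathbb E\|d_{n-1}\|^2=\mathbb E\|\Phi_nd_{n-1}\|^2\le\mathbb E\big[2\|\Phi_nd_n\|^2+4\Lambda\|d_n-d_{n-1}\|^2\big]\le8\,\mathbb EQ_n.$$

It follows that $\mathbb E\|d_n\|^2\le20\,\mathbb EQ_n$. Then (8) and Young's inequality give

$$\tfrac\kappa2\mathbb E\big(\|d_n\|^2-\|d_{n-1}\|^2\big)+\tfrac1{40}\mathbb E\|d_n\|^2\le10A^2,$$

so $\limsup\mathbb E\|d_n\|^2\le400A^2$. Lemma III.4(c) holds conditionally on the signs. Thus $\mathcal E\le20A+C\sqrt N\tau/\theta$, and we take $\theta^2=\tau\sqrt{N/K}$. ∎

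## IV. Comparisons

We compare the bounds with an estimator that averages before it imposes sparsity. For integer $\kappa$ and identity dynamics, the mean of the last $\kappa$ measurements is $\Phi a_n+\beta+\bar\epsilon$. Here $\|\beta\|\le2\kappa\bar\nu$ by the RIP, and $\bar\epsilon\sim\mathcal N(0,\tau I)$.

The error $e$ of the best $K$-sparse least-squares fit satisfies $\|\Phi e\|^2\le2\langle\Phi e,\beta+\bar\epsilon\rangle$. The standard union bound over supports of size $2K$ [15] then gives a root-mean-square error of at most $C(\kappa\bar\nu+\sigma\sqrt{KL/\kappa})$. Convex estimators based on time-weighted data are studied in [16].

The table lists the dimension that multiplies $\sigma^2/\kappa$ in each squared error bound, up to constants and under the corresponding assumptions above.

| Estimator | Dimension |
|---|---|
| Averaging, then a sparse fit | at most $KL$ |
| BPDN-DF, new signs at each step | at most $\sqrt{KN}$ |
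| BPDN-DF, fixed $\Phi$, $M\ge L\sqrt{KN}$ | $\sqrt{KN}$ |
| BPDN-DF, fixed $\Phi$, $M\le\sqrt{KN}$ | between $KN/M$ and $LKN/M$ |
| BPDN-DF, fixed $\Phi$, $M\asymp KL$ | between $N/L$ and $N$ |
| Averaging alone, $\Phi=I$ | $N$ |

When $M\asymp KL$, the $\ell_1$ term makes the underdetermined problem solvable, but BPDN-DF retains almost as much noise as a fully sampled filter that ignores sparsity. For the drifts in Corollary III.2, its best error exceeds that of the first estimator, on the same data, by a factor of at least $c\,(N/(KL^2))^{1/3}$.

## V. Conclusions

We have bounded the steady-state error of BPDN-DF from both sides for white Gaussian noise, identity dynamics and a fixed nearly tight RIP matrix. For slow drift the error has a dip as a function of $\kappa$, and its depth is governed by $\sqrt{KN}+KN/M$. The second term arises because noise smooths the $\ell_1$ penalty, and it can be avoided by randomizing the column signs.

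We have not removed the logarithm between $D$ and $D_+$, and we do not have matching bounds for $\kappa<D/K$ or for general dynamics. The constants are not optimized, so the results describe scaling and do not give numerical predictions for the small experiment in [1].
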